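# A GRAPHICAL CONDITION FOR IDENTIFYING ARROWS UNDER ARBITRARY VERTEX-WISE PRIOR KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

This paper studies which arrows of a causal diagram are identified by conditional independencies together with prior knowledge, assuming faithfulness, acyclicity and no latent variables. The knowledge may be any restriction on the parent set of each variable separately. A necessary and sufficient condition for an arrow to be unidentified is given through the strong components of a directed graph on the variables, called the exchange graph. The condition contains the criterion of Kuroki, Kikuchi and Miyakawa, and it reduces identification to polynomially many problems of ordering a single set. These problems are NP-hard in general. They are solved in polynomial time for each of several kinds of knowledge, including statements that one of several variables is a direct cause of another, restrictions on numbers of parents, and lists of candidate parent sets. For a given diagram, a min-max formula is obtained for the number of further parent sets needed to identify given arrows. Finally, the forest condition for recovery from exogenous variables is shown to be necessary, and it is extended to numbers of parents known up to any threshold.

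*Key words and phrases:* exchange graph, exogenous variable, maximally oriented pattern, observational equivalence, prior knowledge, standard imset.

## 1. Introduction

Since the path analysis of Wright (1934), directed graphs have been used to state causal assumptions. When the graph is unknown, conditional independencies determine it only up to observational equivalence (Verma and Pearl (1991)), and the remaining directions have to come from prior knowledge. One then needs to know which arrows the knowledge identifies.

Meek (1995) gave complete orientation rules for the case where some arrows are known. Kuroki, Kikuchi and Miyakawa (2001) considered knowledge of all arrows emerging from some vertices. They showed that an adjacent pair stays unoriented exactly when its two vertices have the same parents in the recovered diagram. They also gave a sufficient condition for the exogenous variables to determine the diagram. Related descriptions are known for interventions (Hauser and Bühlmann (2012)) and for tiers (Bang and Didelez (2023)). The most general theory known to us is that of Fang *et al.* (2022). It treats clauses of the form "X is a direct cause of at least one of these variables", which can express all direct, ancestral and non-ancestral statements about pairs. With latent variables, identification is NP-hard even when a single arrowhead is known (Wang and Zhou (2026)), and we do not consider that setting.

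Some simple kinds of knowledge lie outside these theories. Examples are "X is not exogenous", "Y or Z is a direct cause of X", "X has exactly two direct causes" and "the parent set of X is one of these three sets". Each restricts the parent set of one variable. This paper gives the identification condition for all knowledge made of such restrictions, with no assumption on their form.

Section 2 fixes the terminology, and section 3 collects earlier results. Section 4 contains the graphical condition (Theorem 1) and a consistency test, with polynomial-time algorithms for several classes of knowledge (Theorem 2). It also determines the least additional knowledge that identifies given arrows of a given diagram (Theorem 3), and the exact condition for recovery from exogenous variables or from numbers of parents (Theorem 4).

## 2. Preliminaries

### 2.1. Graph terminology

Let $V$ be a set of $n$ vertices. For a graph $D$ on $V$, write $pa(X)_D$ for the set of vertices with an arrow into $X$, and put $fa(X)_D=pa(X)_D\cup\{X\}$. A directed acyclic graph is called a DAG. A vertex of a DAG is *exogenous* if it has no parents, and *endogenous* otherwise. A *topological ordering* lists each vertex after its parents. A *v-structure* is a triple $X\to Y\leftarrow Z$ with $X$ and $Z$ nonadjacent. An arrow $X\to Y$ is *covered* if $pa(Y)_D=fa(X)_D$. An undirected edge $X-Y$ is called a *line*, and a *clique of lines* is a set of vertices pairwise joined by lines.

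We also use an auxiliary directed graph, whose edges are called *arcs* and written $U\Rightarrow W$. Its cycles are directed and have distinct vertices, and a loop counts as a cycle. A *strong component* is a maximal set of mutually reachable vertices. An arc is *internal* if its ends lie in the same strong component, or equivalently if it lies on a cycle.

### 2.2. Causal diagram and prior knowledge

The causal diagram is a DAG $G$ on $V$. We assume that the distribution is Markov and faithful with respect to $G$, and that its conditional independencies are known. Two DAGs are *equivalent* if they entail the same conditional independencies.

*Vertex-wise prior knowledge* is a family $F=(F_X)_{X\in V}$, where $F_X$ is an arbitrary collection of subsets of $V\setminus\{X\}$. A DAG $D$ is *consistent* if it is equivalent to $G$ and $pa(X)_D\in F_X$ for every $X$. When nothing is known about $X$, the collection $F_X$ contains all subsets.

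Suppose that a consistent DAG exists. Then $Result(G)$ is the graph with the adjacencies of $G$ that has $X\to Y$ if every consistent DAG has this arrow, and $X-Y$ if both directions occur. Its arrows are said to be *identified*. Without prior knowledge, this graph is the maximally oriented pattern $Max(G)$. Replacing $G$ by an equivalent DAG changes neither graph.

## 3. Basic theories for identifying arrows

We use two standard results.

**PROPOSITION 1.** (Verma and Pearl (1991)) *Two DAGs are equivalent if and only if they have the same adjacencies and the same v-structures.* □

**PROPOSITION 2.** (Chickering (1995)) *Reversing a covered arrow of a DAG gives an equivalent DAG. Any two equivalent DAGs are joined by a sequence of such reversals.* □

Since adjacencies are known, knowing all arrows emerging from $X$ is the same as knowing $pa(X)_G$. For such knowledge, Kuroki *et al.* (2001) define $Result(G)$ by orientation rules and observe that it is the graph defined above. Their two theorems are as follows. Both will be obtained as special cases.

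**PROPOSITION 3.** (Kuroki *et al.* (2001)) *(1) Let the knowledge consist of the parent sets of some vertices. Then adjacent vertices $X$ and $Y$ are joined by a line in $Result(G)$ exactly when $pa(X)_{Result(G)}=pa(Y)_{Result(G)}$.*

*(2) The set of exogenous variables determines $G$ among the equivalent DAGs, provided that (i) no line of $Max(G)$ joins two vertices that have parents in $Max(G)$, and (ii) the vertices without parents in $Max(G)$ induce a forest.* □

The criterion in (1) fails for other knowledge. For example, let $G$ be complete on $\{X,Y,Z\}$, and let only $X\to Y$ be known. Then $Y-Z$ is a line of $Result(G)$, although $Y$ has a parent there and $Z$ has none.

A clause of Fang *et al.* (2022) says that $X$ has a child in a set $C$ of its neighbours, that is, $C\not\subseteq pa(X)_G$. Their knowledge is therefore vertex-wise, with every $F_X$ closed under taking subsets. Vertex-wise knowledge is strictly more expressive. For example, let $Max(G)$ be $X-Y-Z$, and let $Y$ be known to be endogenous. The consistent DAGs are $X\to Y\to Z$ and $X\leftarrow Y\leftarrow Z$. Any subset-closed knowledge that admits both also admits $X\leftarrow Y\to Z$.

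## 4. Identification of causal structure by vertex-wise prior knowledge

### 4.1. The exchange graph

A *step* is a pair $(X,S)$ with $S\subseteq V\setminus\{X\}$. We regard it as leading from the set $S$ to the set $S\cup\{X\}$. It is *admissible* if $S\in F_X$. It *reverses* an arrow $X\to Y$ if $Y\in S$.

For $A\subseteq B\subseteq V$, a *chain* from $A$ to $B$ is an ordering $Z_1,\dots,Z_m$ of $B\setminus A$. Its steps are
$$(Z_i,\;A\cup\{Z_1,\dots,Z_{i-1}\}),\qquad i=1,\dots,m.$$
The chain is admissible if all its steps are. In particular, the empty chain from $A$ to $A$ is admissible.

Let $H$ be a DAG equivalent to $G$. The *exchange graph* $Ex(H)$ has vertex set $V$. It has an arc $U\Rightarrow W$, where $U=W$ is allowed, if
$$pa(U)_H\subseteq fa(W)_H\ \text{ and there is an admissible chain from } pa(U)_H \text{ to } fa(W)_H .$$
Every such admissible chain is called a *chain of the arc*. For $R\subseteq V$, let $Ex(H)-R$ be the graph obtained by deleting the vertices of $R$.

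**THEOREM 1.** *Let $F$ be any vertex-wise prior knowledge satisfied by $G$.*

*(1) An arrow of $G$ is a line in $Result(G)$ if and only if it is reversed by a step in a chain of an internal arc of $Ex(G)$. More generally, $S$ is the parent set of $X$ in some consistent DAG if and only if $(X,S)$ is a step in such a chain.*

*(2) For each strong component $Q$ of $Ex(G)$ there is a set $P_Q$ such that $pa(X)_D\setminus Q=P_Q$ for all $X\in Q$ and all consistent $D$. The ends of any line of $Result(G)$ lie in the same strong component.*

*(3) If the parent sets in $G$ of the vertices of a set $R$ are added to the knowledge, then (1) and (2) hold with $Ex(G)-R$ in place of $Ex(G)$.* □

The proof rests on two lemmas. For a finite multiset $M$ of steps, define its *balance* by
$$b_M=\sum_{(X,S)\in M}\left(\delta_{S\cup\{X\}}-\delta_S\right),$$
where $\delta_A$ is the function on subsets of $V$ that equals 1 at $A$ and 0 elsewhere. A chain from $A$ to $B$ has balance $\delta_B-\delta_A$. For a directed graph $D$, put $M(D)=\{(X,pa(X)_D):X\in V\}$.

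Up to sign and a constant, $b_{M(D)}$ is the standard imset of Studený (2005), who proved that it characterizes equivalence of DAGs. The two counts in the next proof are the characteristic imset and the left side of the cluster inequality of Jaakkola *et al.* (2010); see Studený and Haws (2011) for their relation to the standard imset. Johnson and Semnani (2025) study all directed graphs with a given imset. Lemma 1 assembles these known ideas in the form that we need.

**LEMMA 1.** *A finite multiset $M$ of steps has the same balance as $M(G)$ if and only if $M=M(D)$ for a DAG $D$ equivalent to $G$.* □

**PROOF OF LEMMA 1.** Let $X\to Y$ be a covered arrow, and let $S$ be the parent set of $X$. Reversing the arrow replaces one chain from $S$ to $S\cup\{X,Y\}$ by the other. Hence equivalent DAGs have the same balance, by Proposition 2.

Conversely, suppose that $b_M=b_{M(G)}$. For any function $f$ on subsets of $V$,
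$$\sum_{(X,S)\in M}\{f(S\cup\{X\})-f(S)\}=\sum_{A\subseteq V}b_M(A)f(A).$$
So the left side is unchanged when $M$ is replaced by $M(G)$. Fix a nonempty $C\subseteq V$. Take for $f(A)$ first the indicator of $C\subseteq A$, and then the indicator of $A\cap C\neq\emptyset$. It follows that the following numbers are the same for $M$ and $M(G)$:
$$c(C)=\#\{(X,S)\in M: X\in C,\ C\setminus\{X\}\subseteq S\},$$
$$e(C)=\#\{(X,S)\in M: X\in C,\ S\cap C=\emptyset\}.$$

Since $c(\{X\})=1$, the multiset $M$ has exactly one step for each vertex. Thus $M=M(D)$ for a directed graph $D$. Since $G$ is acyclic, $e(C)\geq1$ for all nonempty $C$. The vertex set of a directed cycle of $D$, including one of length two, would have $e(C)=0$. Hence $D$ is a DAG.

Finally, $c(\{X,Y\})=1$ exactly when $X$ and $Y$ are adjacent. For nonadjacent $X$ and $Z$, we have $c(\{X,Y,Z\})=1$ exactly when $X\to Y\leftarrow Z$. So $D$ is equivalent to $G$ by Proposition 1. *Q.E.D.*

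**LEMMA 2.** *Let $H$ be a DAG equivalent to $G$, not necessarily consistent.*

*(1) Take a cycle of $Ex(H)$ with vertex set $C$, and choose one chain of each of its arcs. These chains contain exactly one step $(X,S_X)$ for each $X\in C$, and no other steps. Replacing $pa(X)_H$ by $S_X$ for all $X\in C$ gives a DAG equivalent to $G$. Moreover, all the sets $pa(X)_H\setminus C$ and $S_X\setminus C$, for $X\in C$, are equal.*

*(2) Let $D$ be consistent, and let $V'\subseteq V$ contain every vertex whose parent sets in $D$ and $H$ differ. Then $V'$ can be partitioned into cycles of $Ex(H)$, and one chain of each of their arcs can be chosen, so that the steps of these chains are exactly $(X,pa(X)_D)$, $X\in V'$.* □

**PROOF OF LEMMA 2.** (1) Each vertex of $C$ is the tail of one arc of the cycle and the head of one. So the chosen chains have total balance
$$\sum_{U\in C}\left(\delta_{fa(U)_H}-\delta_{pa(U)_H}\right).$$
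This is also the balance of the steps $(U,pa(U)_H)$, $U\in C$. Remove these steps from $M(H)$ and insert the steps of the chains. By Lemma 1, the result is $M(D)$ for a DAG $D$ equivalent to $G$. In particular it has exactly one step for each vertex, which proves the first two assertions.

The chains therefore add only vertices of $C$. Hence all sets along the chain from $pa(U)_H$ to $fa(W)_H$ have the same part outside $C$. Since $fa(W)_H\setminus C=pa(W)_H\setminus C$, going round the cycle proves the last assertion.

(2) Form a directed multigraph whose nodes are the subsets of $V$. For each $X\in V'$, give it an upward edge from $pa(X)_D$ to $fa(X)_D$ and a downward edge from $fa(X)_H$ to $pa(X)_H$. By Lemma 1, $M(D)$ and $M(H)$ have the same balance, and their steps outside $V'$ coincide. So every node has equal in-degree and out-degree, and the edges can be partitioned into directed cycles. Each of these cycles contains a downward edge, because upward edges increase the size of the set.

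For $U\in V'$, start at the downward edge of $U$ and follow its cycle to the next downward edge, say that of $\pi(U)$. The upward edges passed on the way form a chain, possibly empty, from $pa(U)_H$ to $fa(\pi(U))_H$. This chain is admissible because $D$ is consistent, so $U\Rightarrow\pi(U)$. The map $\pi$ is a permutation of $V'$, and each upward edge is passed exactly once. The cycles of $\pi$ give the required partition. *Q.E.D.*

**PROOF OF THEOREM 1.** We prove (1) and (2) for an arbitrary $R$ as in (3), allowing $R=\emptyset$. In this proof, consistent DAGs are also required to agree with $G$ on the parent sets of $R$.

Let $(X,S)$ be a step in a chain of an internal arc of $Ex(G)-R$. This arc lies on a cycle avoiding $R$. Apply Lemma 2(1) with $H=G$, using the given chain for this arc. The resulting DAG is consistent, and $S$ is the parent set of $X$ in it.

Conversely, let $D$ be consistent. Apply Lemma 2(2) with $H=G$ and $V'=V\setminus R$. For each $X\notin R$, the step $(X,pa(X)_D)$ lies in a chain of an arc of a cycle in $Ex(G)-R$. This proves the statement on parent sets for all vertices of $Ex(G)-R$; the parent sets of the deleted vertices are already known. An arrow $X\to Y$ of $G$ is a line in $Result(G)$ exactly when $Y\in pa(X)_D$ for some consistent $D$, and in that case $X\notin R$. So (1) follows.

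Let $Q$ be a strong component of $Ex(G)-R$. Each arc $U\Rightarrow W$ inside $Q$ lies on a cycle inside $Q$, so $pa(U)_G\setminus Q=pa(W)_G\setminus Q$ by Lemma 2(1). Hence $pa(X)_G\setminus Q$ is the same set $P_Q$ for all $X\in Q$.

Now let $D$ be consistent and let $X\in Q$. The step $(X,pa(X)_D)$ belongs to the chains of one of the cycles found above. By Lemma 2(1), this cycle passes through $X$, so it lies in $Q$, and $pa(X)_D\setminus Q=P_Q$. Thus whether a vertex outside $Q$ is a parent of $X$ does not depend on $D$. No line can therefore join $X$ to a vertex outside $Q$. No line has an end in $R$ either, which completes (2). *Q.E.D.*

Without prior knowledge every chain is admissible. The exchange graph is then the graph $Ex_0(G)$ defined by
$$U\Rightarrow W\quad\text{if and only if}\quad pa(U)_G\subseteq fa(W)_G .$$
The next corollary recovers Proposition 3(1). It adds an equivalent condition that can be checked without first constructing $Result(G)$.

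**COROLLARY 1.** *Let the knowledge consist of the parent sets of the vertices of $R$. If $X$ lies in the strong component $Q$ of $Ex_0(G)-R$, then $pa(X)_{Result(G)}=P_Q$. For adjacent $X$ and $Y$, the following are equivalent:*

*(a) $X-Y$ is a line of $Result(G)$;*

*(b) $X$ and $Y$ lie in the same strong component of $Ex_0(G)-R$;*

*(c) $pa(X)_{Result(G)}=pa(Y)_{Result(G)}$.* □

**PROOF OF COROLLARY 1.** Theorem 1 shows that (a) implies (b). Conversely, let $X\to Y$ be an arrow of $G$ inside a strong component $Q$. Let $U$ be the first vertex of $Q$ in a topological ordering. Then $pa(U)_G=P_Q\subseteq fa(Y)_G$, so $U\Rightarrow Y$ is an internal arc. Both $X$ and $Y$ lie in $fa(Y)_G\setminus P_Q$, and a chain that adds $Y$ before $X$ reverses the arrow. Hence (b) implies (a).

So no arrow inside $Q$ is identified, and Theorem 1(2) gives $pa(X)_{Result(G)}=P_Q$ for $X\in Q$. Thus (b) implies (c). Finally, if $X\to Y$ is identified, then $X$ is a parent of $Y$ in $Result(G)$ but not of itself. Hence (c) implies (a). *Q.E.D.*

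### 4.2. Recovering the diagram from a pattern and prior knowledge

In practice $G$ is unknown. Some equivalent DAG $H$ can be computed from $Max(G)$ in polynomial time (Dor and Tarsi (1992)), but $H$ need not satisfy the knowledge. The knowledge may even contradict the data. The exchange graph handles both difficulties.

The *chain problem* asks, for given $A\subseteq B$, for an admissible chain from $A$ to $B$ or a report that there is none. A marked pair $(X,Y)$ of distinct vertices may also be given. The chain must then contain a step $(X,S)$ with $Y\in S$.

**THEOREM 2.** *Let $F$ be any vertex-wise prior knowledge, and let $H$ be any DAG equivalent to $G$.*

*(1) A consistent DAG exists if and only if, for every $C\subseteq V$, the arcs of $Ex(H)$ with tail in $C$ have at least $|C|$ distinct heads.*

*(2) Given $H$, one can decide whether a consistent DAG exists, and if so find one and construct $Result(G)$, by solving $O(n^4)$ chain problems and using polynomial additional time.*

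*(3) Suppose that $F_X$ is given as an explicit list for $X$ in a possibly empty set $L$. Suppose also that all other vertices fall under one and the same of the following cases:*

*(a) $F_X$ is closed under taking subsets, and membership can be tested in polynomial time;*

*(b) $F_X$ is closed under taking supersets within $V\setminus\{X\}$, and membership can be tested in polynomial time;*

*(c) $F_X=\{S:|S|\in N_X\}$ for an arbitrary given set $N_X\subseteq\{0,\dots,n-1\}$;*

*(d) $F_X=\{S: I_X\subseteq S,\ S\cap O_X=\emptyset,\ l_X\leq|S|\leq u_X\}$ for given sets $I_X,O_X$ and integers $l_X,u_X$.*

*Then the computation in (2) takes time polynomial in the size of the input.*

*(4) For arbitrary $F$ with polynomial-time membership tests, the computation takes at most $2^{\omega}$ times polynomial time, where $\omega$ is the largest size of a clique of lines in $Max(G)$.* □

Case (a) without lists is essentially due to Fang *et al.* (2022). Case (b) covers known arrows, endogenous variables, and statements that at least a given number of certain variables are direct causes of $X$. Case (d) combines known arrows with upper and lower bounds on numbers of parents. No bound on degrees or clique sizes is needed in (3).

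**PROOF OF THEOREM 2.** (1) If a consistent DAG exists, Lemma 2(2) with $V'=V$ gives a permutation $\pi$ of $V$ with $U\Rightarrow\pi(U)$ for all $U$. Conversely, given such a permutation, choose one chain of each arc $U\Rightarrow\pi(U)$. Together these chains have the balance of $M(H)$. By Lemma 1 their steps define an equivalent DAG, which is consistent because the steps are admissible. Hall's marriage theorem says that such a permutation exists exactly under the stated condition.

(2) Construct $Ex(H)$ by solving at most $n^2$ chain problems, and search for $\pi$ by bipartite matching. If $\pi$ exists, we obtain a consistent DAG $D$. Apply Theorem 1 with $D$ in place of $G$. This needs $Ex(D)$, its strong components, and one marked chain problem for each internal arc and each arrow of $D$.

(3) It suffices to solve the chain problem in polynomial time. A marked pair $(X,Y)$ cannot be satisfied unless $X\in B\setminus A$ and $Y\in B$. If in addition $Y\in A$, it holds automatically. Otherwise it requires that $Y$ be added before $X$. First suppose that $B\setminus A$ contains no vertex of $L$.

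*Case (a).* Impose the marked pair by deleting from $F_Y$ the sets that contain $X$. This preserves closure under subsets. If $A\neq B$ and no $Z\in B\setminus A$ has $B\setminus\{Z\}\in F_Z$, there is no admissible chain. Otherwise take any such $Z$. Moving $Z$ to the end of an admissible chain keeps it admissible, because the sets in the other steps can only shrink. So we may put $Z$ last and continue with $B\setminus\{Z\}$.

*Case (b).* Impose the marked pair by deleting from $F_X$ the sets that do not contain $Y$. Any $Z\in B\setminus A$ with $A\in F_Z$ can be moved to the front of an admissible chain, because the sets in the other steps can only grow. So we put such a $Z$ first and continue with $A\cup\{Z\}$. If $A\ne B$ and there is no such $Z$, there is no admissible chain.

*Case (c).* A chain amounts to a bijection $s$ from $B\setminus A$ to $\{|A|,\dots,|B|-1\}$, where $s(Z)$ is the size of the set in the step of $Z$. Admissibility means that $s(Z)\in N_Z$ for all $Z$, so this is a bipartite matching problem. For a marked pair, try each integer $j$ in this range with the additional requirements $s(Y)\leq j$ and $s(X)>j$.

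*Case (d).* First check that $I_Z\subseteq B$ and $O_Z\cap A=\emptyset$ for all $Z\in B\setminus A$. What remains are the bounds $l_Z\leq s(Z)\leq u_Z$ and requirements that one vertex of $B\setminus A$ precede another. The marked pair is one more such requirement. If the requirements are cyclic, there is no chain. Otherwise fix an ordering that satisfies them.

We tighten the bounds as is usual in unit-time scheduling (see Garey *et al.* (1981)). Whenever $Z$ must precede $Z'$, raise $l_{Z'}$ to at least $l_Z+1$, working forward through the fixed ordering. Then lower $u_Z$ to at most $u_{Z'}-1$, working backward. No solution is lost. Search by matching for a bijection $s$ within the new bounds; if there is none, there is no chain. If $Z$ must precede $Z'$ but $s(Z')<s(Z)$, then
$$l_Z<l_{Z'}\leq s(Z')<s(Z)\leq u_Z<u_{Z'}.$$
So the two values can be swapped within the bounds. Each swap reduces the number of inversions relative to the fixed ordering, and after at most $n^2$ swaps all requirements hold.

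*Lists.* In general, the steps of vertices in $L$ cut a chain into segments that add no vertex of $L$. Form a directed graph whose nodes are $A$, $B$, and the sets $S$ and $S\cup\{Z\}$ for all $Z\in L$ and $S\in F_Z$ with $A\subseteq S$ and $S\cup\{Z\}\subseteq B$. Join $S$ to $S\cup\{Z\}$ for each such step. Also join a node $A'$ to a node $B'\supsetneq A'$ if $B'\setminus A'$ misses $L$ and there is an admissible chain from $A'$ to $B'$. On every edge that adds $X$, impose the marked pair. This graph has polynomial size and is constructed by the cases above. The chain problem is solvable exactly when it has a path from $A$ to $B$.

(4) Only internal arcs are used in (1) and (2). By Lemma 2(1), the steps in a chain of an internal arc belong to a DAG equivalent to $G$. Reordering this chain does not change the balance, so it gives another equivalent DAG by Lemma 1. Hence the added vertices form a clique of lines in $Max(G)$, which can be computed by Corollary 1. We may therefore ignore all chain problems in which $B\setminus A$ is not such a clique. Each remaining problem is a path search among at most $2^\omega$ sets. *Q.E.D.*

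The chain problem cannot be avoided. If $G$ is complete, the consistent DAGs correspond exactly to the admissible chains from $\emptyset$ to $V$. The statement "exactly one of $Y$ and $Z$ is a parent of $X$" then says that $X$ lies between $Y$ and $Z$. Consistency of such statements is NP-complete (Opatrny (1979)).

The restriction to vertex-wise knowledge also matters. Given any undirected graph, take a path $v_1-v_2-v_3$ for each of its vertices $v$, and let $Max(G)$ be the disjoint union of these paths. An equivalent DAG is a choice of one exogenous variable in each path. For each edge $uv$ and each $i$, state that $u_i$ and $v_i$ are not both exogenous. These statements are consistent exactly when the given graph is 3-colourable. So statements about two parent sets at once make consistency NP-complete even for $\omega=2$.

### 4.3. Selection of additional prior knowledge

Let $T$ be a set of arrows of $G$. Call $R\subseteq V$ *sufficient* if all arrows of $T$ are identified once the parent sets of $R$ are added to $F$. Taking for $T$ all arrows asks that $G$ be determined uniquely. Call a cycle of $Ex(G)$ *$T$-reversing* if some chain of one of its arcs contains a step that reverses an arrow of $T$.

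**THEOREM 3.** *Let $F$ be any vertex-wise prior knowledge satisfied by $G$. A set is sufficient if and only if it meets every $T$-reversing cycle. The least size of a sufficient set equals the greatest number of vertex-disjoint $T$-reversing cycles. Given $G$, a smallest sufficient set can be found by solving $O(n^4)$ chain problems and using polynomial additional time.* □

When there is no knowledge $F$, smallest sufficient sets were found by Choo, Shiragur and Bhattacharyya (2022) for all arrows, and by Choo and Shiragur (2023) for any $T$. The idea of passing to a hitting problem on a tree comes from the latter paper. The next lemma shows that a tree structure remains under arbitrary $F$.

Fix a topological ordering of $G$. For an endogenous vertex $Y$, let $t(Y)$ be its last parent. Call a $T$-reversing cycle *minimal* if its vertex set does not properly contain that of another.

**LEMMA 3.** *Let $C$ be the vertex set of a minimal $T$-reversing cycle. For every $Y\in C$ other than the first vertex of $C$, the vertex $t(Y)$ exists and lies in $C$.* □

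**PROOF OF LEMMA 3.** By Lemma 2(1), there is a set $P$ with $pa(X)_G\setminus C=P$ for all $X\in C$. Suppose that distinct $U,U'\in C$ both have parent set $P$. Let $U\Rightarrow W$ and $U'\Rightarrow W'$ be their arcs on the cycle. The chains of these arcs are also chains of arcs $U'\Rightarrow W$ and $U\Rightarrow W'$, respectively. Using the latter arcs instead splits the cycle into two shorter cycles that carry the same chains. One of them is $T$-reversing, which contradicts minimality.

So only the first vertex of $C$ has parent set $P$. Any other $Y\in C$ has a parent $X\in C$. Every member of $P$ is a parent of $X$ and so precedes $X$. Hence the last parent of $Y$ lies in $C$. *Q.E.D.*

**PROOF OF THEOREM 3.** An arc is internal in $Ex(G)-R$ exactly when it lies on a cycle avoiding $R$. The first assertion therefore follows from Theorem 1(3). In particular, a sufficient set is at least as large as any family of disjoint $T$-reversing cycles.

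Let $V_U$ consist of $U$ and the vertices from which $U$ is reached by iterating $t$. Start with $R=\emptyset$ and process the vertices in reverse topological order. Add $U$ to $R$ if some $T$-reversing cycle lies in $V_U\setminus R$. By Lemma 3, a minimal cycle with first vertex $U$ lies in $V_U$, so it meets $R$ once $U$ has been processed. The final set $R$ is thus sufficient.

Whenever $U$ is added, choose a minimal cycle with vertex set $C_U\subseteq V_U\setminus R$, where $R$ is the set just before the addition. Its first vertex is $U$, since otherwise that vertex would have been processed already and $C_U$ would meet $R$.

Suppose that $C_U$ and $C_{U'}$ share a vertex $Y$, where $U'$ comes after $U$ in the ordering. By Lemma 3, the sequence $Y,t(Y),t(t(Y)),\dots$ passes through $U'$ and then $U$, and it stays in $C_U$ until it reaches $U$. Hence $U'\in C_U$. This is impossible, because $U'$ was in $R$ when $C_U$ was chosen. We have thus found $|R|$ disjoint $T$-reversing cycles, which proves the equality and the optimality of $R$.

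The arcs having a chain that reverses an arrow of $T$ are found once, by $O(n^4)$ chain problems. After that, each test in the procedure is a computation of strong components. *Q.E.D.*

### 4.4. The role of exogenous variables and numbers of parents

Recognizing the exogenous variables means knowing $\min(|pa(X)_G|,1)$ for every $X$. We replace the threshold 1 by any $k$.

**THEOREM 4.** *Let $k\geq1$ be an integer, and let the knowledge consist of the values $\min(|pa(X)_G|,k)$ for all $X\in V$. Then $G$ is the only consistent DAG if and only if*
$$|K|+|pa(X)_{Max(G)}|\leq k+1 \tag{4.1}$$
*for every clique of lines $K$ in $Max(G)$ with $|K|\geq2$ and every $X\in K$. For $k=1$, this condition is equivalent to (i) and (ii) of Proposition 3(2). Those conditions are therefore necessary as well as sufficient.* □

**PROOF OF THEOREM 4.** Fix a topological ordering of $G$, and consider the strong components of $Ex_0(G)$. By Corollary 1, adjacent vertices are joined by a line of $Max(G)$ exactly when they lie in the same component. Also $pa(X)_{Max(G)}=P_Q$ for $X$ in a component $Q$.

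Let $D$ be equivalent to $G$, and let $X\in Q$. Two parents of $X$ in $D$ that lie in $Q$ are adjacent, since the arrows of a v-structure are identified. Thus $fa(X)_D\cap Q$ is a clique of lines, and
$$|pa(X)_D|=|P_Q|+|fa(X)_D\cap Q|-1. \tag{4.2}$$

Suppose that (4.1) holds, and let $X$ be an end of a line. Then $X$ has at most $k$ parents in every equivalent $D$. If $|fa(X)_D\cap Q|\geq2$, this follows from (4.1) and (4.2). Otherwise $pa(X)_D=P_Q$, and it follows from (4.1) applied to the line.

Now let $D\neq G$ be equivalent to $G$, and let $X$ be the first vertex whose parent sets differ. This vertex loses no parent, because a lost parent would be an earlier vertex with a changed parent set. So $X$ gains a parent and is an end of a line. Hence $|pa(X)_G|<|pa(X)_D|\leq k$, and $D$ is not consistent.

Conversely, suppose that a clique $K\subseteq Q$ violates (4.1). Its last vertex has at least $k+1$ parents in $G$, including one in $Q$. Let $Y$ be the first vertex of $Q$ with these two properties, and let $X$ be its last parent in $Q$. Any other parent of $Y$ either lies in $P_Q$, or lies in $Q$, is adjacent to $X$ and precedes it. Hence
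$$pa(Y)_G\setminus\{X\}\subseteq pa(X)_G,\qquad |pa(X)_G|\geq k.$$
If $X$ has no parent in $Q$, then $pa(X)_G=P_Q\subseteq pa(Y)_G\setminus\{X\}$. If it has one, then $|pa(X)_G|\leq k$ by the choice of $Y$. In both cases the displayed inclusion is an equality, so $X\to Y$ is covered. Both $X$ and $Y$ have at least $k$ parents before and after its reversal. By Proposition 2, the reversal gives a second consistent DAG.

For $k=1$, condition (4.1) says that the ends of lines have no parents in $Max(G)$ and that there is no triangle of lines. By Corollary 1, the first requirement is (i). Under (i), the edges of the subgraph in (ii) are exactly the lines.

It remains to show that a shortest cycle of lines is a triangle. Such a cycle lies in one component $Q$, so a chord would be a line and would give a shorter cycle. If its length were at least four, its last vertex would be the middle of a v-structure of $G$ formed by two lines, which is impossible. Hence the lines form a forest exactly when they contain no triangle. *Q.E.D.*

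### 4.5. Example

Consider the five-variable diagram in Figure 1 of Kuroki *et al.* (2001), writing $i$ for $X_i$. Its parent sets are
$$pa(1)=\emptyset,\quad pa(2)=\{1\},\quad pa(3)=\{1,2\},\quad pa(4)=\{2\},\quad pa(5)=\{2,3,4\}.$$
The strong components of $Ex_0(G)$ are $\{1,2,3,4\}$ and $\{5\}$. So $Max(G)$ has the lines $1-2$, $1-3$, $2-3$ and $2-4$. Because of the triangle, Theorem 4 shows that the exogenous variables do not determine $G$, while the threshold $k=2$ does.

Suppose instead that we know only that 2 is endogenous and that 3 has at least two parents. The strong components stay the same. Apart from loops, the internal arcs are those in Table 1, and each has exactly one chain.

Table 1. Internal arcs and their chains.

| Arc | Steps of the chain |
|---|---|
| $1\Rightarrow2$ | $(1,\emptyset),\ (2,\{1\})$ |
| $1\Rightarrow3$ | $(1,\emptyset),\ (2,\{1\}),\ (3,\{1,2\})$ |
| $1\Rightarrow4$ | $(4,\emptyset),\ (2,\{4\})$ |
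| $2\Rightarrow1$ and $3\Rightarrow2$ | none |
| $2\Rightarrow3$ | $(2,\{1\}),\ (3,\{1,2\})$ |
| $4\Rightarrow2$ | $(1,\{2\})$ |
| $4\Rightarrow3$ | $(1,\{2\}),\ (3,\{1,2\})$ |

The only steps that reverse an arrow are $(1,\{2\})$ and $(2,\{4\})$. By Theorem 1, the arrows $1\to3$ and $2\to3$ are identified, while $1-2$ and $2-4$ remain lines. The cycle $1\Rightarrow4\Rightarrow2\Rightarrow1$ produces the other consistent DAG, which contains $4\to2\to1$.

The covered arrows of $G$ are $1\to2$ and $2\to3$, and reversing either one violates the knowledge. A test by single reversals would thus wrongly declare $G$ unique.

## 5. Conclusion

For faithful acyclic diagrams without latent variables, the exchange graph decides which arrows are identified under any knowledge that restricts each parent set separately. The equal-parents criterion is the special case in which some parent sets are known exactly. The same graph gives a consistency test, a min-max formula for additional knowledge, and the exact condition for recovery from exogenous variables. The computation reduces to the chain problem, which is polynomial in the cases of Theorem 2(3) and NP-hard in general.
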